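# Linear convergence of the mini-batch stochastic conjugate gradient algorithm without the gradient ratio assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**
The algorithm SCGA of Kou and Yang combines the gradient table of SAGA with a hybrid conjugate gradient direction and a mini-batch line search. Its linear convergence is known under the assumptions that the step sizes lie in a fixed interval and that the stochastic gradient shrinks by a fixed factor at every iteration. In this paper we prove linear convergence without either assumption. The hybrid direction is neither restarted nor modified, no full gradient is computed after the initialization, and the steps use no problem constant. What is needed is an explicit lower bound on the batch size. On a family of quadratic problems this bound has the exact order: below it, one of the methods covered by the theorem diverges exponentially in expectation. With one proximal term added to the stochastic gradient, we obtain linear convergence for every batch size, even for nonconvex losses under the Polyak–Łojasiewicz inequality.

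**Keywords** Empirical risk minimization · Stochastic conjugate gradient · Variance reduction · Line search · Linear convergence

## 1 Introduction

Training a supervised learning model on $n\ge2$ samples usually leads to the problem

$$\min_{\omega\in\mathbb R^d} f(\omega)=\frac1n\sum_{i=1}^n f_i(\omega),\tag{1}$$

where $f_i$ is the loss on the $i$-th sample. The stochastic gradient method [1] avoids the cost of $\nabla f$ by using a random mini-batch of $b$ samples, but its noise prevents linear convergence in general.

Variance reduction methods such as SAG [2], SVRG [3] and SAGA [4] restore a linear rate. Mini-batch SAGA is analyzed in [5] for convex losses and in [6] for nonconvex ones. These analyses use a constant step size computed from the problem constants. Replacing it by a mini-batch line search is delicate, and a counterexample for an Armijo search inside SVRG is given in [7].

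Conjugate gradient (CG) methods rely on a line search. Two classical parameters are those of Fletcher and Reeves (FR) [8] and of Polak and Ribière (PR) [9]. Powell [10] observed that PR recovers from a bad direction when successive gradients are close, whereas FR may not. Al-Baali [11] proved the descent property of FR with inexact searches, and Gilbert and Nocedal [12] extended it to a hybrid of FR and PR.

Jin et al. [13] combined CG with SVRG. Kou and Yang [14] combined it with SAGA and obtained SCGA. Both papers prove linear convergence by assuming that the stochastic gradients $g_k$ satisfy

$$\|g_k\|^2\le\hat\beta\|g_{k-1}\|^2\quad\text{for all }k,\qquad\hat\beta<1.\tag{2}$$

The later analyses of Kou, Gao and Dai [15] and of Wang and Peng [16] keep this assumption. It concerns the run of the algorithm, and it already asserts a linear rate. Other works change the direction, by safeguarding it in the interpolation setting [17] or by using a three-term formula [18]. We know of no published linear rate for the hybrid direction of SCGA without (2).

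This paper gives such a rate. Let $\Lambda$ be the smoothness constant of the losses, let $L$ and $\lambda$ be the smoothness and strong convexity constants of $f$, and put $\kappa=\Lambda/\lambda$ and $\kappa_f=L/\lambda$. The results are as follows.

- If $b$ is of order $\kappa\kappa_f$ or larger, up to a logarithm, SCGA reaches relative accuracy $\epsilon$ in $O((\kappa_f+\frac nb\log n)\log\frac1\epsilon)$ iterations (Theorem 1). The factor $\log n$ disappears when $b$ exceeds the threshold by a fixed power of $n$. The bound then has the order of that for tuned mini-batch SAGA [5].
- For every parameter bounded by a fixed fraction of the FR value, a batch of order $\kappa$ suffices, up to logarithms. This order is necessary (Theorem 3).
- With a proximal term, linear convergence holds for every $b$ and without convexity (Theorem 2).

We do not cover the pure FR parameter. Nor do we improve the oracle complexity of problem (1), for which methods such as Katyusha [19] and PAGE [20] have better bounds. The contribution is a guarantee for the hybrid CG iteration with its mini-batch line search.

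Sect. 2 recalls SCGA and its known convergence result. Sect. 3 specifies the line search and proves the two convergence theorems. Sect. 4 discusses learning models and shows that the batch condition is needed. Sect. 5 concludes.

## 2 Brief review of the SCGA algorithm

Write $f_S=\frac1{|S|}\sum_{i\in S}f_i$, $f_*=\inf f$ and $\Delta_k=f(\omega_k)-f_*$. SCGA stores the gradients $\nabla f_i(\phi_i^k)$, where $\phi_i^k$ is the last iterate at which sample $i$ was drawn, together with their average $\mu_k$. A new mini-batch $S_{k+1}$ of size $b$ defines the map

$$G_{k+1}(\omega)=\nabla f_{S_{k+1}}(\omega)-\frac1b\sum_{i\in S_{k+1}}\nabla f_i(\phi_i^k)+\mu_k.\tag{3}$$

The iteration is

$$\omega_{k+1}=\omega_k+\alpha_kp_k,\qquad g_{k+1}=G_{k+1}(\omega_{k+1}),\qquad p_{k+1}=-g_{k+1}+\beta_{k+1}p_k.$$

The FR and PR parameters are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad\beta_k^{PR}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}.$$

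The hybrid parameter adopted in [14], called Option II there, is the projection of $\beta_k^{PR}$ onto $[-\beta_k^{FR},\beta_k^{FR}]$. The only line search condition used in the convergence analysis of [14] is

$$|g_{k+1}^Tp_k|\le-c_2\,g_k^Tp_k,\qquad c_2\le1/5.\tag{4}$$

Theorem 1 of [14] assumes (2), (4), $|\beta_k|\le\beta_k^{FR}$, $\lambda I\preceq\nabla^2f_i\preceq\Lambda I$, and $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ with $0<\alpha_{\min}<(1-\hat\beta)/(2\lambda)$. It states that $\mathbb E[\Delta_k]\le C\xi^k\Delta_0$ with $\xi=1-2\alpha_{\min}\lambda>\hat\beta$.

These assumptions contain the conclusion. With $a=\hat\beta^{1/2}$, condition (2) gives $\|g_k\|\le a^k\|g_0\|$ and $\|p_k\|\le a^k\|g_0\|/(1-a)$. Hence $\omega_k$ has a limit $\omega_\infty$, at distance at most $\alpha_{\max}a^k\|g_0\|/(1-a)^2$. Almost surely every sample is drawn infinitely often, so $\nabla f(\omega_\infty)=\lim g_k=0$. Therefore

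$$\Delta_k\le\alpha_{\max}^2\Lambda^2(1-a)^{-4}\hat\beta^k\Delta_0\quad\text{almost surely},$$

without any use of (4) or of a variance estimate.

## 3 Linear convergence without the ratio assumption

Once (2) is dropped, two difficulties appear. First, (4) makes $\alpha_k$ depend on $S_{k+1}$, so $g_{k+1}$ is in general biased. Second, noise can make $g_k$ much smaller than $\nabla f(\omega_k)$. The next parameter is then large, and the directions can stay almost orthogonal to the gradient for many iterations.

### 3.1 The framework of the algorithm

We select the step by the condition

$$g_{k+1}^Tp_k=q_k\,g_k^Tp_k\quad\text{for some }q_k\in[1/20,\,1/5].\tag{5}$$

This is a special case of (4) with $c_2=1/5$, and it needs no function values. The lower bound on $q_k$ excludes $g_{k+1}=0$, after which the parameter would be undefined.

**Algorithm 1** SCGA with the line search (5)

*Initialization.* Given $\omega_0$ with $\nabla f(\omega_0)\neq0$, set $\phi_i^0=\omega_0$ for all $i$, $g_0=\mu_0=\nabla f(\omega_0)$ and $p_0=-g_0$.

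*Step $k=0,1,2,\dots$*

1. Draw $S_{k+1}$ uniformly among the subsets of size $b$, independently of the past.
2. Find $\alpha_k\in\mathbb R$ such that $\omega_{k+1}=\omega_k+\alpha_kp_k$ and $g_{k+1}=G_{k+1}(\omega_{k+1})$ satisfy (5).
3. Choose $\beta_{k+1}$ and set $p_{k+1}=-g_{k+1}+\beta_{k+1}p_k$.
4. Set $\phi_i^{k+1}=\omega_{k+1}$ for $i\in S_{k+1}$, keep the other entries, and update the average $\mu_{k+1}$.

For strongly convex losses and $p_k\ne0$, the function $\alpha\mapsto G_{k+1}(\omega_k+\alpha p_k)^Tp_k$ is an increasing bijection of $\mathbb R$. Thus a step satisfying (5) always exists. Negative steps must be allowed, because (4) has no positive solution if the new batch reports a large positive slope at $\omega_k$. The choices of $\alpha_k$ and $\beta_{k+1}$ may depend in any way on $S_1,\dots,S_{k+1}$.

Put $\theta_k=\beta_k/\beta_k^{FR}$. We allow the following parameter rules.

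**Assumption 1** There is $\bar\theta\in[1/2,1)$ such that $|\theta_k|\le1$ for all $k$, and $|\theta_k|\le\bar\theta$ whenever $\|g_k-g_{k-1}\|\le(1-\bar\theta)\|g_k\|$. The rule is called *strict* if $|\theta_k|\le\bar\theta$ for all $k$.

This is a property of the formula for $\beta_k$, related to Property $(*)$ of [12]. The hybrid parameter satisfies it with $\bar\theta=1/2$, since $|\beta_k^{PR}|\le\beta_k^{FR}\|g_k-g_{k-1}\|/\|g_k\|$. So does the parameter $\max\{0,\min\{\beta_k^{PR},\beta_k^{FR}\}\}$ used in [15]. The rules $\beta_k=0$ and $\beta_k=0.99\beta_k^{FR}$ are strict.

Throughout Sect. 3, $c$ and $C$ denote positive constants that depend only on $\bar\theta$ and may change from line to line. We write $\mathbb E_k$ for the expectation given $S_1,\dots,S_k$, and

$$m=\frac nb,\quad u_k=\frac{p_k}{\|p_k\|},\quad t_k=\alpha_k\|p_k\|,\quad h_k=\frac{\|g_k\|^2}{\|p_k\|},\quad y_k=g_{k+1}-g_k,\quad e_k=g_k-\nabla f(\omega_k).$$

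### 3.2 The convergence analysis for strongly convex losses

**Assumption 2** Each $f_i$ is $\lambda_0$-strongly convex with $\Lambda$-Lipschitz gradient, and $f$ is $\lambda$-strongly convex with $L$-Lipschitz gradient, where $0<\lambda_0\le\lambda\le L\le\Lambda$.

The setting of [14] is the twice differentiable case with $\lambda_0=\lambda$ and $L=\Lambda$. Besides $\kappa$ and $\kappa_f$, we use $\kappa_0=\Lambda/\lambda_0$, which enters the result only through a logarithm. Let $\omega_*$ be the minimizer. Recall that $2\lambda\Delta_k\le\|\nabla f(\omega_k)\|^2\le2L\Delta_k$.

The quantity $h_k$ measures the observed slope along $u_k$. Put $r=2/(1+\bar\theta)>1$. We call step $k$ a *recovery step* if $h_{k+1}\ge rh_k$, and an *ordinary step* otherwise. Let $N_k$ be the number of ordinary steps among $0,\dots,k-1$.

The first lemma uses no property of $f$. Its bound on $\chi_k$ is the argument of [11, 12].

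**Lemma 1** *Suppose that (5) and Assumption 1 hold. Then $g_k$ and $p_k$ never vanish, and the following statements hold.*

*(a) $g_k^Tu_k=-\chi_kh_k$ with $\chi_k\in[3/4,5/4]$. Moreover, $h_k\le\frac43\|g_k\|$ and $h_{k+1}\ge h_k/28$.*

*(b) If $|\theta_{k+1}|\le\bar\theta$ and $h_k\le\frac{1-\bar\theta}2\|g_{k+1}\|$, then step $k$ is a recovery step.*

*(c) If step $k$ is ordinary, then $\|g_{k+1}\|\le\frac4{1-\bar\theta}\|y_k\|$.*

*(d) With $\delta=\log r/\log(28r)$ and $\delta'=1/(2\log(28r))$, both in $(0,1)$,*

$$N_k\ge\delta k-\delta'\log(h_k^2/h_0^2).\tag{6}$$

*Proof* We have $\chi_0=1$. Suppose that $g_k,p_k\ne0$ and $\chi_k\in[3/4,5/4]$. By (5), $\|g_{k+1}\|\ge q_k\chi_kh_k\ge\frac3{80}h_k>0$. The recursion for the direction reads

$$\frac{p_{k+1}}{\|g_{k+1}\|^2}=-\frac{g_{k+1}}{\|g_{k+1}\|^2}+\theta_{k+1}\frac{u_k}{h_k}.\tag{7}$$

Its inner product with $-g_{k+1}$ gives $\chi_{k+1}=1+\theta_{k+1}q_k\chi_k\in[3/4,5/4]$. Hence $p_{k+1}\neq0$, and the left side of (7) equals $u_{k+1}/h_{k+1}$. Taking norms, we get

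$$\frac1{h_{k+1}}\le\frac1{\|g_{k+1}\|}+\frac{|\theta_{k+1}|}{h_k}.$$

Together with $\chi_kh_k\le\|g_k\|$, this proves (a) and (b).

Next, $\|y_k\|\ge y_k^Tu_k=(1-q_k)\chi_kh_k\ge\frac35h_k$. So if $\|y_k\|\le\frac{1-\bar\theta}4\|g_{k+1}\|$, both hypotheses of (b) hold, which proves (c). Finally, $h_k\ge h_0r^{k-N_k}28^{-N_k}$, which is (6). □

The next two lemmas are deterministic. They allow arbitrary errors $e_k$ of a given size, so the bias of $g_k$ plays no role.

**Lemma 2** *Suppose that Assumptions 1 and 2 hold and that $\|e_k\|,\|e_{k+1}\|\le\sigma$.*

*(a) We have*

$$|\nabla f(\omega_{k+1})^Tu_k|\le h_k+\sigma,\qquad|t_k|\le\frac{2(h_k+\sigma)}\lambda,$$

$$\Delta_{k+1}-\Delta_k\le\frac{2(h_k+\sigma)^2}\lambda,\qquad\|y_k\|\le4\sqrt{\kappa_f}\,(h_k+\sigma).$$

*(b) If $h_k\ge80\sigma$, then $\Delta_{k+1}\le\Delta_k$. If in addition the step is ordinary, then $\Delta_{k+1}\le e^{-c/\kappa_f}\Delta_k$.*

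*Proof* Put $v=\nabla f(\omega_{k+1})-\nabla f(\omega_k)$. By (5),

$$\nabla f(\omega_{k+1})^Tu_k=-q_k\chi_kh_k-e_{k+1}^Tu_k,\qquad v^Tu_k=(1-q_k)\chi_kh_k+(e_k-e_{k+1})^Tu_k.$$

Strong convexity, cocoercivity and convexity give, respectively,

$$\lambda t_k^2\le t_kv^Tu_k,\qquad\|v\|^2\le Lt_kv^Tu_k,\qquad\Delta_{k+1}-\Delta_k\le t_k\nabla f(\omega_{k+1})^Tu_k.$$

Since $|v^Tu_k|\le2(h_k+\sigma)$ and $\|y_k\|\le\|v\|+2\sigma$, part (a) follows.

If $h_k\ge80\sigma$, then $v^Tu_k\in[h_k/2,4h_k/3]$ and $\nabla f(\omega_{k+1})^Tu_k\le-h_k/40$. Thus $t_k>0$ and

$$\Delta_k-\Delta_{k+1}\ge\frac{t_kh_k}{40}\ge\frac{3\|v\|^2}{160L}.$$

Also $\sigma\le\|v\|/40$. For an ordinary step, Lemma 1(c) therefore gives $\|\nabla f(\omega_{k+1})\|\le C\|v\|$. Hence $\Delta_{k+1}\le C\kappa_f(\Delta_k-\Delta_{k+1})$, which proves (b). □

Steps with $h_k<80\sigma$ are driven by the noise, and there is no bound on how many of them occur in a row. The key point is that their damage does not accumulate, because all but a few of them move along almost the same line. Define

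$$\tau=\log(2\kappa_f)\ \text{ for a strict rule},\qquad\tau=\kappa_f\ \text{ otherwise}.$$

In both cases $\log(2\kappa_f)\le\tau\le\kappa_f$.

**Lemma 3** *Suppose that Assumptions 1 and 2 hold. Let $0<\varepsilon\le\sqrt{c/\tau}$ and $0<\nu\le c/\kappa_f$, with $c$ small enough. Let $B_j\ge B_{j+1}\ge\dots\ge B_k>0$ satisfy $B_{l+1}=B_l$ at recovery steps and $B_{l+1}\ge e^{-\nu}B_l$ at ordinary steps. If $\Delta_j\le B_j$ and $\|e_l\|^2\le\varepsilon^2\lambda B_l$ for $j\le l\le k$, then $\Delta_k\le3B_k$.*

*Proof* We may assume that $j$ is the last index up to $k$ with $\Delta_j\le B_j$, and that $j<k$. Put $\sigma_l=\varepsilon\sqrt{\lambda B_l}$. For $j\le l<k$ we have $\Delta_{l+1}>B_{l+1}$, and so

$$\|g_{l+1}\|\ge(\sqrt2-\varepsilon)\sqrt{\lambda B_{l+1}}\ge\sqrt{\lambda B_l}=\sigma_l/\varepsilon.\tag{8}$$

We first show that such a step $l$ is a recovery step if $h_l<2240\sigma_l$. By (8), $h_l\le2240\varepsilon\|g_{l+1}\|\le\frac{1-\bar\theta}2\|g_{l+1}\|$. By Lemma 1(b), it remains to check that $|\theta_{l+1}|\le\bar\theta$. This is automatic for a strict rule. Otherwise it follows from Assumption 1, since Lemma 2(a) gives

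$$\|y_l\|\le C\sqrt{\kappa_f}\,\varepsilon\|g_{l+1}\|\le(1-\bar\theta)\|g_{l+1}\|.$$

Since $h_{l+1}\ge h_l/28$ and $2240=28\cdot80$, it follows that $h_l\ge80\sigma_l$ implies $h_{l+1}\ge80\sigma_{l+1}$. Hence the steps with $h_l<80\sigma_l$ form an initial segment $j\le l<j'$, possibly empty, where $j'\le k$. After this segment, $\Delta_l/B_l$ does not increase, by Lemma 2(b). The segment consists of recovery steps, so $B_l=B_j$ and $\sigma_l=\sigma_j=:\sigma$ for $j\le l\le j'$. It remains to prove that $\Delta_{j'}\le3B_j$.

Consider a step $l$ of the segment with $h_l\le\sigma/\sqrt{\kappa_f}$. Let $\Pi$ be the orthogonal projection onto $u_j^\perp$. By (7) and (8), for $j\le a<l$ the distance from $u_{a+1}$ to the line $\mathbb Ru_a$ is at most $\varepsilon h_{a+1}/\sigma$. Thus $\|\Pi u_{a+1}\|\le\|\Pi u_a\|+\varepsilon h_{a+1}/\sigma$. Because $h_a$ grows geometrically,

$$\|\Pi u_a\|\le C\varepsilon h_a/\sigma\qquad(j\le a\le l).$$

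Put $s=\omega_{l+1}-\omega_j=\sum_{a=j}^lt_au_a$. Lemma 2(a) gives $|t_a|\le4\sigma/\lambda$, so a second geometric sum gives $\|\Pi s\|\le C\varepsilon h_l/\lambda$. The distance from $u_j$ to $\mathbb Ru_l$ equals $\|\Pi u_l\|$. Therefore

$$\operatorname{dist}(s,\mathbb Ru_l)\le\|\Pi s\|+\|s\|\,\|\Pi u_l\|\le\frac{C\varepsilon}{\sqrt{\kappa_f}}\Big(\frac\sigma\lambda+\|s\|\Big).$$

Let $x=\varepsilon\sqrt{\lambda\Delta_{l+1}}$, so that $x\ge\sigma$. Split $s$ into its components along $u_l$ and orthogonal to $u_l$. Since $|\nabla f(\omega_{l+1})^Tu_l|\le2\sigma$ and $\|\nabla f(\omega_{l+1})\|\le\sqrt{2L\Delta_{l+1}}$, strong convexity gives

$$\Delta_{l+1}-\Delta_j\le\nabla f(\omega_{l+1})^Ts-\frac\lambda2\|s\|^2\le Cx\Big(\frac x\lambda+\|s\|\Big)-\frac\lambda2\|s\|^2\le C\varepsilon^2\Delta_{l+1}.$$

Hence $\Delta_{l+1}\le2B_j$, whatever the value of $l-j$.

The remaining steps of the segment come last and satisfy $\sigma/\sqrt{\kappa_f}<h_l<80\sigma$. There are at most $C\log(2\kappa_f)$ of them, and by Lemma 2(a) each increases $f$ by at most $C\varepsilon^2B_j$. Their total effect is at most $B_j$. □

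We now turn to the size of the errors, for which we need a known concentration inequality.

**Lemma 4** *Let $x_1,\dots,x_n$ be vectors in a Euclidean space with $\|x_i\|\le M$ and $\frac1n\sum_i\|x_i\|^2\le v$. If $S$ is a uniform random subset of size $b$, then for $z>0$,*

$$\mathbb P\Big(\Big\|\frac1b\sum_{i\in S}x_i-\frac1n\sum_{i=1}^nx_i\Big\|\ge z\Big)\le2\exp\Big(-\frac{bz^2}{2v+2Mz}\Big).$$

For independent draws this is the Bernstein inequality in Hilbert space [21], which is proved by bounding the expectation of $\cosh(a\|\cdot\|)$ at the centered sum. That function is convex, so Hoeffding's comparison theorem [22, Theorem 4] transfers the bound to sampling without replacement; see also [23].

Define the error of the table by

$$H_k=\frac1n\sum_{i=1}^n\|\nabla f_i(\phi_i^k)-\nabla f_i(\omega_*)\|^2.$$

Let $D_i(\omega)=f_i(\omega)-f_i(\omega_*)-\nabla f_i(\omega_*)^T(\omega-\omega_*)$. These functions are convex and nonnegative, and their average is $f-f_*$. As in [3], they satisfy

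$$\|\nabla f_i(\omega)-\nabla f_i(\omega_*)\|^2\le2\Lambda D_i(\omega).\tag{9}$$

**Lemma 5** *Suppose that Assumptions 1 and 2 hold. Let $0<\varepsilon<1/12$ and $A\ge2$. Fix $S_1,\dots,S_k$, and suppose that $B>0$ satisfies*

$$\|e_k\|^2\le\varepsilon^2\lambda B,\qquad H_k\le22\Lambda B,\qquad\Delta_k\le3B,\qquad\max_if(\phi_i^k)-f_*\le3AB.\tag{10}$$

*(a) With $X=CA\kappa_0^4/\varepsilon^2\ge1$, every batch $S_{k+1}$ gives $\|e_{k+1}\|^2\le\varepsilon^2\lambda XB$, $H_{k+1}\le22\Lambda XB$ and $\Delta_{k+1}\le XB$.*

*(b) Except with probability at most $\pi=C(\kappa/\varepsilon)\exp(-cb\varepsilon^2/(A\kappa))$,*

$$\|e_{k+1}\|^2\le\tfrac12\varepsilon^2\lambda B,\qquad H_{k+1}\le22\Lambda\Big(1-\frac1{2m}\Big)B.\tag{11}$$

*Proof* Put $R=\sqrt{B/\lambda}$, $\sigma=\varepsilon\lambda R$, $S=S_{k+1}$ and

$$\psi(t)=f(\omega_k+tu_k)-f_*,\qquad\varphi(t)=G_{k+1}(\omega_k+tu_k)^Tu_k.$$

The function $\varphi$ increases at rate at least $\lambda_0$, and (5) says that $\varphi(t_k)=q_kg_k^Tu_k$. The point $\omega_k$ and all table points lie within $\sqrt{6A}\,R$ of $\omega_*$.

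It follows that $|\varphi(0)|$ and $\|g_k\|$ are at most $C\sqrt A\Lambda R$, so $|t_k|\le C\sqrt A\kappa_0R$. Thus $\omega_{k+1}$ and all table points lie within $R'=C\sqrt A\kappa_0R$ of $\omega_*$. Then $\|e_{k+1}\|\le4\Lambda R'$, $H_{k+1}\le\Lambda^2R'^2$ and $\Delta_{k+1}\le\Lambda R'^2/2$. This proves (a).

For (b), let $[t_-,t_+]=\{t:\psi(t)\le4B\}$, so that $t_-<0<t_+$, and let $\mathcal I$ be the corresponding segment of the search line. It does not depend on $S$. It lies within $\sqrt8R$ of $\omega_*$, so its length is at most $6R$. We consider three events.

(i) $\|G_{k+1}(\omega)-\nabla f(\omega)\|\le\sigma/2$ for all $\omega\in\mathcal I$.

(ii) $\frac1b\sum_{i\in S}D_i(\omega)\le5B$ for all $\omega\in\mathcal I$.

(iii) $\frac1b\sum_{i\in S}\|\nabla f_i(\phi_i^k)-\nabla f_i(\omega_*)\|^2\ge H_k-\Lambda B$.

For (i), fix $\omega\in\mathcal I$ and apply Lemma 4 to $x_i=\nabla f_i(\omega)-\nabla f_i(\phi_i^k)$ with $z=\sigma/4$. By (9) and (10) we may take $M=C\sqrt A\Lambda R$ and $v=60\Lambda B$. Since $G_{k+1}-\nabla f$ is $2\Lambda$-Lipschitz, a union bound over a grid of spacing at most $\sigma/(8\Lambda)$, with at most $C\kappa/\varepsilon$ points, suffices.

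For (ii), convexity reduces the claim to the two endpoints of $\mathcal I$. There the mean is $4B$, and we take $M=4\kappa B$, $v=16\kappa B^2$ and $z=B$. For (iii), take $M=6A\kappa\Lambda B$, $v=22\Lambda BM$ and $z=\Lambda B$. Every exponent is at least $cb\varepsilon^2/(A\kappa)$ in absolute value, so the three events hold except with probability at most $\pi$.

Assume that they hold. By convexity, $\psi'(t_+)\ge B/(6R)=\lambda R/6$, so $\varphi(t_+)>0$ by (i). Similarly $\psi'(t_-)\le-\lambda R/6$, and also $\psi'(t_-)\le\psi'(0)\le g_k^Tu_k+\sigma$. Averaging these two bounds and using (i), we get

$$\varphi(t_-)\le\tfrac12g_k^Tu_k-\frac{\lambda R}{12}+\sigma<q_kg_k^Tu_k<0.$$

Hence $\omega_{k+1}\in\mathcal I$, and (i) gives the first inequality in (11). By (9), (ii) and (iii),

$$H_{k+1}\le H_k-\frac{H_k-\Lambda B}m+\frac{10\Lambda B}m\le22\Lambda\Big(1-\frac1{2m}\Big)B.\qquad\square$$

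We can now prove the main result.

**Theorem 1** *Suppose that Assumptions 1 and 2 hold. There are constants $C_0,C,c>0$, depending only on $\bar\theta$, with the following property. If*

$$b\ge C_0\,A\,\tau\kappa\log(n\kappa_0)\tag{12}$$

*for some $A\ge2$, then Algorithm 1 satisfies, for all $k\ge0$,*

$$\mathbb E[f(\omega_k)-f(\omega_*)]\le C\xi^k\,[f(\omega_0)-f(\omega_*)],\qquad\xi=\exp\left(-\frac{c}{\kappa_f+\dfrac nb\,\dfrac{\log n}{\log A}}\right).$$

*Proof* Taking $C_0\ge3$, we have $A\le b\le n$. Put

$$\varepsilon^2=\frac c\tau,\qquad W=\lceil m\log(4n^2/\delta)\rceil,\qquad\nu=\frac c{\kappa_f+m\log n/\log A}.$$

Choose $c$ so small that Lemmas 3 and 5 apply, $\nu\le1/(2m)$ and $e^{2\nu W}\le A$.

Divide the steps into consecutive blocks of length $W$. A block is *incomplete* if some sample is never drawn in it. These events are independent, and each has probability at most $ne^{-W/m}\le\delta/(4n)$. A step is *stale* if the preceding block is incomplete. Steps of the first block are not stale. If step $l$ is not stale and $\phi_i^l$ was stored at time $j$, then $l-j<2W$.

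We construct a random upper envelope for $\Delta_k$. Let $B_0=\Delta_0$. Call step $k$ *irregular* if (11) fails with $B=B_k$, and define

$$B_{k+1}=\begin{cases}XB_k&\text{if step }k\text{ is irregular},\\ e^{-\nu}B_k&\text{if it is ordinary, and neither irregular nor stale},\\ B_k&\text{otherwise}.\end{cases}$$

Then $B_k$ is determined by $S_1,\dots,S_k$. We claim that (10) holds with $B=B_k$ for all $k$ and all batches. For $k=0$ this follows from $e_0=0$ and (9). Assume it up to $k$, and consider the index $k+1$.

- The first two inequalities follow from Lemma 5(a) if step $k$ is irregular. Otherwise they follow from (11), because $e^{-\nu}\ge1-\frac1{2m}\ge\frac12$.
- For the third, let $j\le k+1$ be the last index that is $0$ or directly follows an irregular step. Then $\Delta_j\le B_j$ by the definition of $B_0$ or by Lemma 5(a), and Lemma 3 gives $\Delta_{k+1}\le3B_{k+1}$.
- For the fourth, let $\phi_i^{k+1}$ have been stored at time $j$. Since then, the envelope can have decreased only at steps $l$ with $l-j<2W$. Hence $\Delta_j\le3B_j\le3e^{2\nu W}B_{k+1}\le3AB_{k+1}$.

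This proves the claim. In particular, each step is irregular with conditional probability at most $\pi$.

Let $J_k$ and $O_k$ count the irregular and the stale steps among $0,\dots,k-1$. By construction,

$$B_k\le(2X)^{J_k}e^{\nu O_k}e^{-\nu N_k}\Delta_0.$$

Lemma 1(a) and (10) give $h_k^2\le CLB_k\le CLX^{J_k}\Delta_0$, while $h_0^2=\|g_0\|^2\ge2\lambda\Delta_0$. By (6) and $\nu\le1/\kappa_f$,

$$e^{-\nu N_k}\le e^{-\delta\nu k}(C\kappa_fX^{J_k})^{\delta'\nu}\le Ce^{-\delta\nu k}X^{J_k}.$$

Consequently,

$$\Delta_k\le Ce^{-\delta\nu k}(2X^2)^{J_k}e^{\nu O_k}\Delta_0.\tag{13}$$

The numbers $X$, $\kappa/\varepsilon$ and $1/\nu$ are at most $(n\kappa_0)^C$. Thus (12), with $C_0$ large enough, gives $4X^4\pi\le\delta\nu/2$. Conditioning step by step, we obtain

$$\mathbb E[(2X^2)^{2J_k}]\le(1+4X^4\pi)^k\le e^{\delta\nu k/2}.$$

At most $k/W$ blocks can make a step before $k$ stale, and $e^{2\nu W}-1\le2\nu WA\le2\nu Wn$. Therefore

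$$\mathbb E[e^{2\nu O_k}]\le\Big(1+\frac\delta{4n}(e^{2\nu W}-1)\Big)^{k/W}\le e^{\delta\nu k/2}.$$

The Cauchy–Schwarz inequality in (13) now gives $\mathbb E[\Delta_k]\le Ce^{-\delta\nu k/2}\Delta_0$. □

The number $A$ occurs only in the analysis. By Markov's inequality and the Borel–Cantelli lemma, we also have $\limsup_k\Delta_k^{1/k}\le\xi$ almost surely.

The experiments in [14] use the hybrid parameter and a batch of size $\sqrt n$. For $b=\lceil\sqrt n\rceil$, suppose that $n\ge1024$ and $C_0\kappa\kappa_f\log(n\kappa_0)\le n^{2/5}$. Taking $A=n^{1/10}$ gives

$$\mathbb E[\Delta_k]\le Ce^{-ck/\sqrt n}\Delta_0$$

with absolute constants. Thus $O(n\log\frac1\epsilon)$ sampled components suffice for relative accuracy $\epsilon\le1/2$.

### 3.3 The convergence analysis for arbitrary batches and nonconvex losses

A small batch can underestimate the curvature along $p_k$. To correct this, we replace (3) by

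$$G_{k+1}(\omega)=\nabla f_{S_{k+1}}(\omega)-\frac1b\sum_{i\in S_{k+1}}\nabla f_i(\phi_i^k)+\mu_k+\rho(\omega-\omega_k),\tag{14}$$

and leave the rest of Algorithm 1 unchanged. The added term is analogous to the modified secant vector of Li and Fukushima [24]. For $\rho>\Lambda$, a step satisfying (5) exists even for nonconvex losses.

**Assumption 3** Each $f_i$ has a $\Lambda$-Lipschitz gradient, $f_*>-\infty$, and $\|\nabla f(\omega)\|^2\ge2\lambda(f(\omega)-f_*)$ for all $\omega$, where $0<\lambda\le\Lambda$.

The table is handled by a Young inequality, as in the nonconvex analysis of SAGA [6]. The directions are handled by Lemma 1.

**Theorem 2** *Suppose that Assumptions 1 and 3 hold. Let $1\le b\le n$ and $\rho\ge52\Lambda\max\{1,n/b^{3/2}\}$. Then Algorithm 1 with (14) satisfies, for all $k\ge0$,*

$$\mathbb E[f(\omega_k)-f_*]\le C\xi^k[f(\omega_0)-f_*],\qquad\xi=\exp\Big(-\frac c{\rho/\lambda+n/b+\log n}\Big).$$

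*Proof* Define

$$\zeta_k=G_{k+1}(\omega_k)-\nabla f(\omega_k),\qquad Z_k=\frac{\|\zeta_k\|^2}\rho,\qquad P_k=\rho t_k^2+\frac{\|e_k\|^2}\rho,$$

$$T_k=\frac{112m}{b\rho}\cdot\frac1n\sum_{i=1}^n\|\nabla f_i(\omega_k)-\nabla f_i(\phi_i^k)\|^2,\qquad\Phi_k=\Delta_k+\frac{\|e_k\|^2}{4\rho}+T_k.$$

The vector $\zeta_k$ is a centered batch average at a point that does not depend on $S_{k+1}$. The variance formula and Jensen's inequality give, respectively,

$$\mathbb E_k[Z_k]\le\frac{T_k}{112m},\qquad Z_k\le\frac{bT_k}{112}.\tag{15}$$

Put $v=\nabla f_{S_{k+1}}(\omega_{k+1})-\nabla f_{S_{k+1}}(\omega_k)$, so that $\|v\|\le\Lambda|t_k|$. Condition (5) reads

$$(1-q_k)\nabla f(\omega_k)^Tu_k=-\rho t_k-v^Tu_k-\zeta_k^Tu_k+q_ke_k^Tu_k.$$

By smoothness and Young's inequality,

$$\begin{aligned}\Delta_{k+1}-\Delta_k&\le-\Big(\rho-\frac32\Lambda\Big)t_k^2+\frac54|t_k|\|\zeta_k\|+\frac14|t_k|\|e_k\|\\&\le-\frac34\rho t_k^2+\frac{\|e_k\|^2}{8\rho}+8Z_k.\end{aligned}$$

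Next, $\|e_{k+1}\|\le\|\zeta_k\|+(\rho+2\Lambda)|t_k|$, so

$$\|e_{k+1}\|^2/\rho\le2\rho t_k^2+3Z_k.\tag{16}$$

Let $T_k'$ be the part of $T_k$ coming from the indices $i\notin S_{k+1}$. Then $T_k'\le T_k$ and $\mathbb E_k[T_k']=(1-1/m)T_k$. Young's inequality and the choice of $\rho$ give

$$T_{k+1}\le\Big(1+\frac1{2m}\Big)T_k'+\frac{336m^2\Lambda^2}{b\rho}t_k^2\le\Big(1+\frac1{2m}\Big)T_k'+\frac18\rho t_k^2.\tag{17}$$

Combining these estimates, we obtain

$$\Phi_{k+1}-\Phi_k\le-\frac18P_k+9Z_k+\Big(1+\frac1{2m}\Big)T_k'-T_k.\tag{18}$$

At an ordinary step, Lemma 1(c), (16) and $\|y_k\|\le\Lambda|t_k|+\|e_k\|+\|e_{k+1}\|$ give $\|\nabla f(\omega_{k+1})\|^2\le C\rho(P_k+Z_k)$. Let $I_k$ be the indicator that step $k$ is ordinary. Then Assumption 3, (16) and (17) imply

$$I_k\Phi_{k+1}\le C\frac\rho\lambda(P_k+Z_k)+2T_k.\tag{19}$$

Put $\nu=c/(\rho/\lambda+m+\log n)$ with $c$ small, and $a=\delta'\nu$. We show that $\Phi_k^{1+a}e^{\nu N_k}$ is a supermartingale. Since $\|\nabla f(\omega_k)\|^2\le2\Lambda\Delta_k$, Lemma 1(a) gives

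$$0<h_k^2\le C\rho\Phi_k.\tag{20}$$

Let $x=\Phi_{k+1}/\Phi_k$. By (18), $(\Phi_{k+1}-\Phi_k)_+\le9Z_k+T_k/(2m)$, so $x\le2n$ by (15). For small $c$ we have $(1+a)(2n)^a\le3/2$. Hence $x^a\le3/2$, and the mean value theorem gives $x^{1+a}\le x+\frac12(x-1)_+$. Using also $e^\nu\le1+2\nu$, we get

$$\Phi_k\,x^{1+a}e^{\nu I_k}\le\Phi_{k+1}+\frac92Z_k+\frac{T_k}{4m}+3\nu I_k\Phi_{k+1}.$$

By (19), the last term is at most $\frac18(P_k+Z_k)+\frac{T_k}{8m}$ for small $c$. Inserting (18) and (15) yields

$$\mathbb E_k[\Phi_k\,x^{1+a}e^{\nu I_k}]\le\Phi_k+14\,\mathbb E_k[Z_k]-\frac{T_k}{2m}+\frac{T_k}{4m}+\frac{T_k}{8m}\le\Phi_k.$$

This is the supermartingale property. Since $\Phi_0=\Delta_0$, it gives $\mathbb E[\Phi_k^{1+a}e^{\nu N_k}]\le\Delta_0^{1+a}$.

Finally, (6), (20) and $h_0^2\ge2\lambda\Delta_0$ give

$$e^{\nu N_k}\ge e^{\delta\nu k}\Big(\frac{\lambda\Delta_0}{C\rho\Phi_k}\Big)^a.$$

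Therefore $\mathbb E[\Phi_k]\le(C\rho/\lambda)^ae^{-\delta\nu k}\Delta_0\le Ce^{-\delta\nu k}\Delta_0$, because $a\le\lambda/\rho$. □

With $b=\lceil n^{2/3}\rceil$ and $\rho=52\Lambda$, the method samples $O((n+n^{2/3}\Lambda/\lambda)\log\frac1\epsilon)$ components. This is the order obtained for SAGA under gradient dominance in [6].

## 4 Examples

This section is analytical and reports no numerical experiments.

### 4.1 Machine learning models

Three of the four models tested in [14] satisfy Assumption 2, namely ridge regression, regularized logistic regression and the regularized squared hinge loss. The last is not twice differentiable, so it lies outside the theorem of [14]. The nonsmooth hinge loss is not covered here.

For ridge regression with data vectors $x_i$ and regularizer $\gamma\|\omega\|^2$, we may take $\lambda_0=2\gamma$ and $\Lambda=2\max_i\|x_i\|^2+2\gamma$. The constants $\lambda$ and $L$ are the extreme eigenvalues of $\frac2n\sum_ix_ix_i^T+2\gamma I$. If the data have full rank, the batch size in (12) therefore grows only logarithmically as $\gamma\to0$. The step is explicit:

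$$\alpha_k=\frac{q_k\,g_k^Tp_k-G_{k+1}(\omega_k)^Tp_k}{p_k^T\nabla^2f_{S_{k+1}}\,p_k},$$

so an iteration costs $O(bd)$ operations. For nonquadratic losses our theorems count iterations, as does that of [14]. They do not bound the number of trial points in a line search.

### 4.2 Necessity of the batch condition

Let $1\le s\le n/4$ with $n-s$ even, and put $\eta=n^{-6}$. On $\mathbb R^2$, take $f_i(\omega)=\frac12\omega^TQ_i\omega$. Set $Q_i=I$ for $s$ *stiff* samples. Half of the remaining *soft* samples have $Q_i=\eta M_1$, and the other half have $Q_i=\eta M_2$, where

$$M_1=\begin{pmatrix}3&0\\0&1\end{pmatrix},\qquad M_2=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$

Assumption 2 holds with $\Lambda=1$, $\lambda_0=\eta$, $\lambda=s/n$ and $L=2\lambda$. Thus $\kappa=n/s$, and Theorem 1 gives linear convergence for every rule satisfying Assumption 1 once $b\ge C\kappa\log n$. The next result shows that this order is exact.

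**Theorem 3** *Let $n$ exceed a suitable absolute constant, and let $b\le\min\{\frac12\kappa\log n,\ n/40\}$. Run Algorithm 1 with (3) on this problem, from any $\omega_0\ne0$ and with any steps satisfying (5).*

*(a) For every parameter rule, $\mathbb E[\Delta_1]\ge n^2\Delta_0$.*

*(b) For the rule $\beta_k=0$, $\mathbb E[\Delta_{2j}]\ge n^{2j}\Delta_0$ for all $j\ge0$.*

*Proof* All constants in this proof are absolute. A batch contains no stiff sample with probability at least $(1-2/\kappa)^b\ge e^{-4b/\kappa}\ge n^{-2}$. It contains exactly one with probability at least $n^{-3}$, as is seen by requiring only the first draw to be stiff.

Write $\Gamma_k=\|g_k\|$. Call time $k$ *prepared* if the following hold:

- $\|\mu_k-ag_k\|\le n^{-2}\Gamma_k$ for $a=1$ or $a=b/n$;
- $\eta\omega_k$ and all stored soft gradients have norm at most $n^{-2}\Gamma_k$;
- all stored gradients have norm at most $n\Gamma_k$.

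Time $0$ is prepared, because $\mu_0=g_0$ and $\Gamma_0\ge\|\omega_0\|/n$.

Suppose that time $k$ is prepared, $p_k=-g_k$, and $S_{k+1}$ contains only soft samples. Its Hessian is $\eta M$ with $M=xM_1+(1-x)M_2$ and $x\in\{0,1/b,\dots,1\}$. Writing $\omega_{k+1}=\omega_k+(z/\eta)g_k$, we have

$$g_{k+1}=zMg_k+ag_k+O(n^{-2}\Gamma_k).\tag{21}$$

Condition (5) becomes $z\,u_k^TMu_k=q_k-a+O(n^{-2})$. Since $1/40\le|q_k-a|\le1$ and $I\preceq M\preceq3I$, it follows that $c\le|z|\le C$. For $k=0$ this gives $\|\omega_1\|\ge cn^5\|\omega_0\|$ with probability at least $n^{-2}$. As $\frac\lambda2\|\omega\|^2\le f(\omega)\le\lambda\|\omega\|^2$, part (a) follows.

For (b), write $u_k=(\cos\vartheta,\sin\vartheta)^T$. The component of $Mu_k$ orthogonal to $u_k$ is

$$F(x)=-x\sin2\vartheta+(1-x)\cos2\vartheta.$$

At most one value $x\in\{0,1/b,\dots,1\}$ has $|F(x)|<1/(5b)$. Indeed, two such values would give $|F'|<2/5$ and hence $|F|<3/5$ on $[0,1]$, contradicting $F(0)^2+F(1)^2=1$. Given that the batch is soft, and given its first $b-1$ draws, the last draw is of each type with probability at least $1/3$. So with probability at least $n^{-2}/3$, the batch is soft and $|F(x)|\ge1/(5b)$.

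On this event, (21) shows that $\|g_{k+1}\|\le C\Gamma_k$ and that the sine of the angle between $g_k$ and $g_{k+1}$ is at least $c/n$. The point $\omega_{k+2}$ lies on the line $\omega_{k+1}+\mathbb Rg_{k+1}$, so

$$R:=\|\omega_{k+2}\|\ge\frac cn\cdot\frac{|z|\Gamma_k}\eta-\|\omega_k\|\ge cn^5\Gamma_k.$$

All gradients stored at time $k+1$ have norm $O(n\Gamma_k)=O(n^{-4}R)$. If $S_{k+2}$ contains exactly one stiff sample, then

$$g_{k+2}=\frac{\omega_{k+2}}b+O(n^{-4}R),\qquad\mu_{k+2}=\frac{\omega_{k+2}}n+O(n^{-4}R).$$

One stored gradient now equals $\omega_{k+2}$, and the others are $O(n^{-4}R)$. Hence $\Gamma_{k+2}\ge R/n\ge cn^4\Gamma_k$, and for large $n$ time $k+2$ is prepared with $a=b/n$.

This pair of steps has conditional probability at least $n^{-5}/3$. Repeating it $j$ times gives $\|\omega_{2j}\|\ge(cn^4)^j\|\omega_0\|$ with probability at least $(n^{-5}/3)^j$. Thus $\mathbb E[\Delta_{2j}]\ge\frac12(cn^3)^j\Delta_0$ for $j\ge1$, which proves (b). □

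## 5 Conclusion

We have proved that SCGA with the hybrid FR–PR parameter and the line search (5) converges linearly, without assuming that its stochastic gradients contract or that its step sizes are bounded. The proof combines a count of recovery steps with a stability estimate for CG under arbitrary small gradient errors. A proximal term extends linear convergence to all batch sizes and to nonconvex losses under the Polyak–Łojasiewicz inequality.

The batch condition has the exact order $\kappa\log n$ on the family of Sect. 4.2. For general problems it contains an additional factor, which is $\log(2\kappa_f)$ for strict rules and $\kappa_f$ for the hybrid rule. We do not know whether these factors are necessary.
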